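# In two or more dimensions, only Gaussian signals give every non-degenerate source-seeking swarm a unique rest point

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rigid swarm can seek the maximum of a scalar field by following the sum of the robots' positions relative to their centroid, weighted by their readings. We ask for which fields every non-degenerate formation, of any size and shape, settles at a point that does not depend on where it starts. We consider positive $C^2$ fields on $\mathbb R^m$, $m\ge2$, that have bounded derivatives and one critical point, and that vanish at infinity. In this class the answer is exactly the Gaussians. For every other field, some formation of $m+2$ robots has a linearly unstable rest point, whereas $m+1$ robots do not always suffice. Moreover, on every non-Gaussian field of the class, suitable formations with enough robots have arbitrarily many stable rest points, even if their covariance must be isotropic. We also give an explicit four-robot formation with two stable rest points on the inverse-square law.

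## I. Introduction

### A. Aim and objectives

Acuaviva, Bautista, Yao, Jimenez and Garcia de Marina [1] guide a swarm with an *ascending direction* that can be computed for any formation. This is what makes their swarm resilient: when some robots fail, the survivors keep applying the same rule. Their guarantee comes from a Taylor expansion, and it needs the swarm to be small, by an amount that depends on its shape.

A damaged swarm, however, does not choose its shape. We therefore ask on which signals size and shape can be ignored, in the sense that every non-degenerate formation has one rest point that attracts all trajectories. The two model signals mentioned in [1] are the Gaussian and the smoothed power law $1/r^2$, and they turn out to behave very differently. For the signals of [1] in dimension $m\ge2$, and for rigid formations of single integrators, we prove the following.

- On a Gaussian signal, every non-degenerate formation has a globally asymptotically stable rest point.
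- On any other signal, and for every $N\ge m+2$, some non-degenerate formation of $N$ robots has a linearly unstable rest point. The threshold $m+2$ is sharp (Theorem 1).
- On any non-Gaussian signal, the number of stable rest points is unbounded over all formations. This remains true among the formations whose first-order direction is exactly parallel to the gradient, which is the design goal of [1] (Theorem 2).

These results concern the number and stability of the rest points. Even on a Gaussian, the rest point of an asymmetric formation is in general offset from the source.

### B. Literature review

Weighted sums of readings were used for circular formations in [2], [3], and for symmetric formations in space in [4]. Less rigid geometries are treated in [1], [5], [6]. The general guarantees in this line of work rest on bounding the error of a gradient estimate, and [7] shows that some error is unavoidable at a fixed sensing radius. Such bounds give no information where the error exceeds the gradient, which is where the rest points lie. In contrast, we work with the exact vector field.

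The companion paper [8] reports from simulations that even nearly collinear swarms converge. Its test signals are Gaussians and quadratic forms. Proposition 1 below proves this observation for Gaussians, and Theorem 1 shows that it extends to no other decaying signal in the class.

The closest mathematical precedent that we know is Ibragimov's theorem [9]: a density on the line preserves unimodality under convolution if and only if it is log-concave. Our problem has a similarly large class of solutions on the line (Remark 2), so the rigidity starts in the plane. Gaussians are also singled out, for other properties, in scale-space filtering [10] and in the mean shift method [11].

We borrow three classical ideas. Proposition 1 uses the standard convexity argument for exponential families [12]. Lemma 5 is a differentiable variant of the fundamental theorem of affine geometry [13]. Lemma 8 is modeled on the fact that a general hyperplane section of a non-degenerate irreducible projective variety spans its hyperplane [14]. We prove the versions that we need.

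### C. Organization

Section II fixes the notation and states the problem. Section III studies rest points, first for finitely many robots and then for continuous distributions. Section IV proves the two main theorems. Section V works out an example, and Section VI concludes.

## II. Preliminaries and problem formulation

Let $m\ge2$. The robots have positions $p_i=p_c+x_i\in\mathbb R^m$, $i=1,\dots,N$, where $p_c$ is their centroid. The first two definitions follow [1].

**Definition 1.** A *deployment* is a tuple $x=(x_1,\dots,x_N)$ with $\sum_i x_i=0$. It is *non-degenerate* if the $x_i$ span $\mathbb R^m$. We write $D=\max_i\|x_i\|$ and $P(x)=\sum_i x_ix_i^T$.

**Definition 2.** A *signal* is a $C^2$ function $\sigma:\mathbb R^m\to(0,\infty)$ with bounded first and second derivatives that tends to zero at infinity and has exactly one critical point, its maximum $p_\sigma$.

A signal is *Gaussian* if $\sigma(a)=C\exp(-\frac12\|a-p_\sigma\|_Q^2)$, where $C>0$, $Q$ is symmetric positive definite, and $\|a\|_Q^2=a^TQa$.

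Positivity and Taylor's formula give $\|\nabla\sigma\|^2\le2\sigma\sup\|\nabla^2\sigma\|$, so the gradient of a signal also vanishes at infinity. For $0<c<\sigma(p_\sigma)$, the set $K_c=\{\sigma\ge c\}$ is compact, and its boundary $\{\sigma=c\}$ is a $C^2$ hypersurface.

The ascending direction of [1] is $L_\sigma(p_c,x)=L(p_c)/(ND^2)$, where $L$ and its Jacobian are

$$
L(p)=\sum_{i=1}^N\sigma(p+x_i)\,x_i,\qquad J(p)=\sum_{i=1}^N x_i\nabla\sigma(p+x_i)^T. \tag{1}
$$

If all robots move with velocity $L_\sigma$, the deployment stays constant. After rescaling time, the centroid obeys

$$
\dot p_c=L(p_c). \tag{2}
$$

The unit-speed law $L/\|L\|$ used in [1] traces the same oriented paths.

**Definition 3.** A *rest point* is a zero of $L$. It is a *sink* if $J$ is Hurwitz there, and it is *linearly unstable* if $J$ has an eigenvalue with positive real part there.

**Problem 1.** Determine the signals for which (2) has a globally asymptotically stable rest point for every non-degenerate deployment. For the remaining signals, determine whether the number of sinks is bounded.

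## III. Rest points of the ascending direction

### A. Two globally convergent cases

**Proposition 1.** *If $\sigma$ is Gaussian and $x$ is non-degenerate, then (2) has a unique rest point $p^*$. It is a globally asymptotically stable sink, and $p^*-p_\sigma$ depends only on $x$ and $Q$.*

*Proof.* Place the origin at $p_\sigma$ and define

$$
V(p)=\sum_i\exp\left(-\tfrac12\|x_i\|_Q^2-x_i^TQp\right).
$$

Expanding the square in $\sigma(p+x_i)$ gives $L(p)=-\sigma(p)Q^{-1}\nabla V(p)$. Since the $x_i$ span, $\nabla^2V$ is positive definite. Since they also sum to zero, $\max_i(-x_i^TQp)$ is at least a positive multiple of $\|p\|$, so $V$ is radially unbounded.

Thus $V$ has a single critical point $p^*$, its minimizer, and $\dot V=-\sigma\,\nabla V^TQ^{-1}\nabla V<0$ elsewhere. Finally, $J(p^*)=-\sigma(p^*)Q^{-1}\nabla^2V(p^*)$ has negative eigenvalues. ∎

The next observation trades generality in the deployment for generality in the signal. It is in the spirit of the circular formations of [2], but it needs no even spacing.

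**Proposition 2.** *Let $\sigma(a)=f(\|a-p_\sigma\|_Q^2)$ be a signal, with $f$ strictly decreasing. Let $x$ be non-degenerate, and suppose that $\|x_i-o\|_Q$ is independent of $i$ for some $o\in\mathbb R^m$. Then $p_\sigma-o$ is a globally asymptotically stable rest point. Such an $o$ always exists when $N=m+1$.*

*Proof.* Put $e=p_c+o-p_\sigma$. Then $\|p_c+x_i-p_\sigma\|_Q^2=\rho+2e^TQx_i$, where $\rho$ does not depend on $i$. Averaging over $i$ shows that $\rho\ge0$. If $e=0$, all readings agree and $L=0$. Otherwise,

$$
\frac12\frac{d}{dt}\|e\|_Q^2=\sum_i\big(f(\rho+2e^TQx_i)-f(\rho)\big)\,e^TQx_i<0 .
$$

For $N=m+1$, take for $o$ the circumcenter of the simplex in the norm $\|\cdot\|_Q$. ∎

### B. Discrete robots

We now look for unstable rest points. Non-convex superlevel sets provide them directly.

**Lemma 1.** *If $K_c$ is not convex, then for every $N>m$ some non-degenerate deployment of $N$ distinct robots has a linearly unstable rest point. The robots can be placed on a level set $\{\sigma=c'\}$ with $c'$ arbitrarily close to $c$.*

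*Proof.* There is a line $a(t)=a_0+tu$ on which $s(t)=\sigma(a(t))$ takes a value $s(t_0)<c$ between two points where $s\ge c$. By Sard's theorem, choose a regular value $c'\in(s(t_0),c)$ of $s$. The component $(t_-,t_+)$ of $\{s<c'\}$ that contains $t_0$ is bounded, and $s'(t_-)<0<s'(t_+)$.

With one robot at $a(t_-)$ and $N-1$ robots at $a(t_+)$,

$$
\operatorname{tr}J=\tfrac{N-1}{N}(t_+-t_-)\big(s'(t_+)-s'(t_-)\big)>0 .
$$

The line crosses $\{\sigma=c'\}$ transversally at $a(t_+)$. Hence the directions from $a(t_-)$ to the points of this level set near $a(t_+)$ contain an open set. We can therefore spread the $N-1\ge m$ robots slightly along the level set and obtain a non-degenerate deployment with positive trace. All readings are equal, so its centroid is a rest point. ∎

For the other signals we use an orientation argument. Given positions $p_1,\dots,p_N$, let $\mathbf s\in\mathbb R^N$ be the vector of readings, $\bar s$ their mean, and $g=\mathbf s-\bar s\mathbf 1$. Let $A$ and $G$ be the matrices with rows $p_i^T$ and $\nabla\sigma(p_i)^T$. Then $L(p_c)=A^Tg$, and we call the positions *balanced* if this vector vanishes.

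**Lemma 2.** *For $N=m+2$ balanced positions,*

$$
\det[\mathbf 1,\mathbf s,A]\,\det[\mathbf 1,\mathbf s,G]=N\|g\|^2\det J(p_c).
$$

*Proof.* By column operations, replace $\mathbf s$ with $g$, and $A$ with the matrix $X$ whose rows are $x_i^T$. We have $\mathbf 1^Tg=0$, $X^T\mathbf 1=0$ and $X^Tg=0$. Thus $[\mathbf 1,g,X]^T[\mathbf 1,g,G]$ is block upper triangular, with diagonal blocks $N$, $\|g\|^2$ and $X^TG=J(p_c)$. ∎

We will push a balanced formation through a flat position, so that the first determinant changes sign while the second does not. Four collinear robots decide whether this can be done.

For a line $a(t)=a_0+tu$ with $\|u\|=1$, write $s(t)=\sigma(a(t))$. For $t_1,\dots,t_4$ with mean $\bar t$, put

$$
\Phi=\sum_{i=1}^4(t_i-\bar t)s(t_i),\qquad\text{so that}\qquad \partial_i\Phi=s(t_i)-\bar s+(t_i-\bar t)s'(t_i). \tag{3}
$$

The four points $a(t_i)$ are balanced exactly when $\Phi=0$. Let $\Gamma(a)=(1,\sigma(a),\nabla\sigma(a)^T)\in\mathbb R^{m+2}$.

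**Definition 4.** Four collinear points $a(t_1),\dots,a(t_4)$ form a *witness* if $\Phi=0$, $\partial_4\Phi\ne0$, their readings are not all equal, and the vectors $\Gamma(a(t_i))$ are linearly independent.

**Lemma 3.** *If $\sigma$ has a witness, then for every $N\ge m+2$ there is a nonempty open set of non-degenerate deployments of $N$ robots with a linearly unstable rest point.*

*Proof.* We first complete the witness to a flat formation. Let $\bar s$ be its mean reading and $\Sigma=\{\sigma=\bar s\}$. For each $w\neq0$, the function $w^T\nabla\sigma$ takes both signs on $\Sigma$, as one sees at the points where $w^Ta$ is extremal on $K_{\bar s}$.

Set $p_i=a(t_i)$ for $i\le4$, and choose $p_5,\dots,p_{m+2}\in\Sigma$ in turn. Before $p_j$ is chosen, the vectors $\Gamma(p_1),\dots,\Gamma(p_{j-1})$ are annihilated by some nonzero $(c_0,c_1,w)$. Here $w\ne0$, because the first four readings are not all equal. Thus $c_0+c_1\bar s+w^T\nabla\sigma\neq0$ on a nonempty open part of $\Sigma$. Choose $p_j$ in that part and outside the affine hull of the previous points, which has dimension $j-4\le m-2$.

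The resulting $m+2$ points affinely span a hyperplane $E$, and $\det[\mathbf 1,\mathbf s,G]\ne0$. They are balanced, since $g_j=0$ for $j>4$.

Next we bend the formation. Let $n$ be a unit normal to $E$. Choose a nonzero $y^0\in\mathbb R^4$ orthogonal to $\mathbf 1$, $(t_i)$ and $(g_i)_{i\le4}$, and an index $k\le4$ with $g_k\ne0$. The four points $a(t_i)+\epsilon y_in$ are balanced if their centered readings satisfy

$$
\sum_{i=1}^4g_it_i=0,\qquad\sum_{i=1}^4g_iy_i=0 .
$$

These equations hold at $\epsilon=0$, $y=y^0$. Their Jacobian in $(t_4,y_k)$ is triangular there, with diagonal $(\partial_4\Phi,g_k)$. The implicit function theorem solves them with $(t_4,y_k)$ a $C^1$ function of $\epsilon$. Move the remaining points, in a $C^1$ way, onto the level of the new mean reading. The whole formation is then balanced for all small $\epsilon$.

Use orthonormal coordinates with origin in $E$ and last axis $n$. Then $A=[T_\epsilon,\epsilon\tilde y_\epsilon]$, where $\tilde y_\epsilon$ converges to a vector $\tilde y$ whose first four entries are $y^0$. At $\epsilon=0$, the matrix $[\mathbf 1,g,T_0,\tilde y]$ is invertible for the following reasons.

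- The columns of $[\mathbf 1,T_0]$ are independent, since the points affinely span $E$.
- The first four entries of any combination of these columns lie in the span of $\mathbf 1$ and $(t_i)$. Hence $\tilde y$ is not such a combination.
- The vector $g\neq0$ is orthogonal to all the other columns.

Consequently, $\det[\mathbf 1,\mathbf s,A]=\kappa\epsilon+o(\epsilon)$ with $\kappa\ne0$. For small $\epsilon\ne0$ the deployment is non-degenerate. By Lemma 2, one sign of $\epsilon$ gives $\det(-J)<0$, and then $\det(\lambda I-J)$ has a positive root.

Finally, add $N-m-2$ robots at the centroid, which leaves $L$ unchanged. Since $J$ is invertible, the rest point and the inequality $\det(-J)<0$ persist for all nearby deployments. ∎

The absence of witnesses strongly constrains the $C^1$ map

$$
F=\nabla\log\sigma .
$$

**Lemma 4.** *If every $K_c$ is convex and $\sigma$ has no witness, then $F$ maps each line into a line.*

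*Proof.* Fix a line. If $s'(t)=0$, then either $a(t)=p_\sigma$, or the line lies in a supporting hyperplane of $K_{s(t)}$. In both cases $t$ is a global maximizer of $s$.

We may assume that the maximizer is unique. Otherwise, cut $K_{\max s}$ with the plane through the line and $p_\sigma$. The line supports this planar convex body, and all but countably many supporting lines touch the body at a single point. So our line is a limit of lines with a unique maximizer, and collinearity of the images passes to the limit.

Thus $s'>0$ on $(-\infty,t_0)$ and $s'<0$ on $(t_0,\infty)$. For $\alpha<t_0$, let $\beta=\beta(\alpha)>t_0$ be the point with the same reading. It is a $C^1$ function of $\alpha$. Fix $n\perp u$ and consider the $C^1$ functions

$$
h(t)=n^T\nabla\sigma(a(t)),\qquad v(t)=(1,s(t),s'(t)).
$$

The matrix $M(\alpha)$ with rows $v(\alpha),v'(\alpha),v(\beta)$ has determinant $s'(\alpha)(s'(\beta)-s'(\alpha))\neq0$. Hence there is a unique $\theta(\alpha)\in\mathbb R^3$ such that $r=h-v\,\theta(\alpha)$ satisfies

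$$
r(\alpha)=r'(\alpha)=r(\beta)=0. \tag{4}
$$

We will show that $\theta'(\alpha)=0$. Fix $\alpha$ and put $W=(v,r)$, which is a linear image of $\Gamma(a(\cdot))$. Since there is no witness,

$$
\det[W(t_1);W(t_2);W(t_3);W(t_4)]=0 \tag{5}
$$

whenever $\Phi=0$, $\partial_4\Phi\ne0$ and $t_1,t_2<t_0$. Indeed, either $t_1=t_2$ or these two readings differ.

*Two robots on each side.* By (3), at $(\alpha,\alpha,\beta,\beta)$ we have $\Phi=0$, while $\partial_2\Phi$ and $\partial_4\Phi$ are nonzero. So $\Phi(\alpha,\alpha+\delta,\beta,\beta+\eta(\delta))=0$ for a $C^1$ function $\eta$ with $\eta(0)=0$ and $\eta'(0)\neq0$. Subtract rows in (5), divide by $\delta\eta(\delta)$, and let $\delta\to0$. This gives $\det[W(\alpha);W'(\alpha);W(\beta);W'(\beta)]=0$. By (4) it follows that $r'(\beta)=0$. Therefore

$$
r(b)=o(\delta)\quad\text{whenever}\quad b=\beta+O(\delta). \tag{6}
$$

*Three robots on one side.* Near $(\alpha,\alpha,\alpha,\beta)$ we have $\partial_4\Phi\ne0$, and $\Phi=0$ defines a $C^1$ function $t_4=B(t_1,t_2,t_3)$. Take $t,\tau$ near $\alpha$, set $t_1=t$ and $t_3=\tau$, and pass to the limit of the divided difference in (5) as $t_2\to t$. We find that $W(t),W'(t),W(\tau),W(b)$ are dependent, where $b=B(t,t,\tau)$.

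The rows $v(t),v'(t),v(b)$ form a matrix close to $M(\alpha)$, so it has a bounded inverse. Hence $W(\tau)$ is a combination of the other three vectors, with coefficients determined by $v(\tau)=v(t)+(\tau-t)v'(t)+o(\tau-t)$. Its last coordinate reads

$$
r(\tau)=\lambda_1r(t)+\lambda_2r'(t)+\lambda_3r(b),\qquad(\lambda_1,\lambda_2,\lambda_3)=(1,\tau-t,0)+o(\tau-t).
$$

With $(t,\tau)=(\alpha,\alpha+\delta)$, equations (4) and (6) give $r(\alpha+\delta)=o(\delta^2)$. With $(t,\tau)=(\alpha+\delta,\alpha)$, they then give $r'(\alpha+\delta)=o(\delta)$. Using (6) once more,

$$
M(\alpha+\delta)\big(\theta(\alpha+\delta)-\theta(\alpha)\big)=\big(r(\alpha+\delta),\ r'(\alpha+\delta),\ r(\beta(\alpha+\delta))\big)^T=o(\delta).
$$

Thus $\theta$ has zero derivative everywhere and is constant. By (4) and continuity,

$$
h=\theta_1+\theta_2s+\theta_3s' \tag{7}
$$

on the whole line. Letting $t\to\infty$ gives $\theta_1=0$, and division by $s$ gives $n^TF=\theta_2+\theta_3u^TF$. As $n$ runs through a basis of $u^\perp$, these $m-1$ equations confine $F$ to a line. ∎

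Let $\Omega$ be the open set where the derivative $F'$ is invertible.

**Lemma 5.** *The set $\Omega$ meets every neighborhood of $p_\sigma$. If there is a nonempty open set $O\subset\Omega$ such that $F$ maps each line meeting $O$ into a line, then $\sigma$ is Gaussian.*

*Proof.* Fix a closed ball centered at $p_\sigma$. For all small $w$, the function $\log\sigma(a)-w^Ta$ attains its maximum over the ball in the interior. So the image of the open ball under $F$ has positive measure, and Sard's theorem gives the first claim.

Take $z_0\in O$ and put $\tilde F(y)=F'(z_0)^{-1}(F(z_0+y)-F(z_0))$. Since $\tilde F'(0)=I$, each line through the origin is mapped into itself. Thus $\tilde F(y)=\psi(y)y$, where $\psi$ is continuous for $y\ne0$ and tends to $1$ at the origin.

Fix $y\ne0$. Take $z$ linearly independent of $y$, and so small that $z_0+z\in O$ and $\psi(z)\ne0$. For $z_t=(1-t)z+ty$, the collinearity of $\tilde F(z)$, $\tilde F(y)$ and $\tilde F(z_t)$ means that

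$$
\psi(z_t)\,\big[(1-t)\psi(y)+t\psi(z)\big]=\psi(y)\psi(z),\qquad t\in\mathbb R.
$$

If $\psi(y)=0$, then $\psi(z_t)=0$ for all $t\ne0$, contradicting continuity at $z$. So the right side is nonzero, and the bracket never vanishes. As the bracket is affine in $t$, we get $\psi(y)=\psi(z)$. Letting $z\to0$ gives $\psi\equiv1$.

Hence $F$ is affine and $\log\sigma$ is a quadratic polynomial. Since it tends to $-\infty$ at infinity, its quadratic part is negative definite. ∎

### C. Continuous distributions of robots

Throughout this subsection, $\sigma$ is a non-Gaussian signal. We will construct a flat distribution of robots with a curve of rest points, along which the robots see many independent patterns of readings. A small bend of the distribution then makes the swarm drift along the curve in directions that we can prescribe.

**Lemma 6.** *There is a hyperplane $E$ on which $\sigma,\partial_1\sigma,\dots,\partial_m\sigma$ are linearly independent, and on which $\sigma|_E$ has a regular value $c\in(0,\max_E\sigma)$.*

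*Proof.* Suppose that these functions are dependent on every hyperplane. Division by $\sigma$ shows that $F$ maps hyperplanes into hyperplanes. For $z\in\Omega$ and a linear hyperplane $E_0$, the image of $z+E_0$ must then lie in $F(z)+F'(z)E_0$. By taking intersections, $F$ maps lines through $z$ into lines, contradicting Lemma 5.

So independence holds on some $E$. It persists on nearby hyperplanes, because it can be checked at finitely many points. Fix $c\in(0,\max_E\sigma)$. The tangent hyperplanes of $\{\sigma=c\}$ are a $C^1$ image of an $(m-1)$-manifold in the $m$-dimensional space of hyperplanes, so they form a null set. A small change of $E$ avoids them. ∎

Put $d=m-1$, and use orthonormal coordinates $p=(q,\zeta)\in\mathbb R^d\times\mathbb R$ with $E=\{\zeta=0\}$. We call $\zeta$ the *height*. A horizontal swarm centered at $p$ reads the pattern

$$
\Psi_p(t)=\sigma(p+(t,0)),\qquad t\in\mathbb R^d.
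$$

Call functions $f_0,\dots,f_k$ on $\mathbb R^d$ *free* if a relation $\sum_j\lambda_jf_j=0$, with linear forms $\lambda_j$, forces all $\lambda_j=0$. Equivalently, the products $t_lf_j$ with the coordinates $t_l$ are linearly independent. Free functions are linearly independent. Freeness can be checked at finitely many points, so families that converge pointwise to a free family are eventually free.

**Lemma 7.**

*(a) Let $p\in E$, $w\neq0$ and $\dot\Psi(t)=w^T\nabla\sigma(p+(t,0))$. Then $1,\Psi_p,\dot\Psi$ are free.*

*(b) Let $\mathcal V$ be a finite-dimensional space of functions on $\mathbb R^d$, and let $p\in\mathbb R^m$. There are points $p'$ at the height of $p$, arbitrarily close to it, such that $\lambda\Psi_{p'}\notin\mathcal V$ for every nonzero linear form $\lambda$.*

*Proof.* (a) Evaluate a relation at $\rho t$ and divide by $\rho>0$:

$$
\lambda_0(t)+\lambda_1(t)\Psi_p(\rho t)+\lambda_2(t)\dot\Psi(\rho t)=0 .
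$$

The limit $\rho\to\infty$ gives $\lambda_0=0$. The limit $\rho\to0$ gives $\lambda_1=-\kappa\lambda_2$, with $\kappa=\dot\Psi(0)/\Psi_p(0)$. Hence $\lambda_2(\dot\Psi-\kappa\Psi_p)=0$. The second factor is nonzero on an open set by Lemma 6, so $\lambda_2=\lambda_1=0$.

(b) A positive sequence indexed by $\mathbb Z$ that tends to zero at both ends satisfies no nontrivial linear recurrence with constant coefficients. Otherwise, an invertible companion matrix would have a nonzero vector in both its stable and its unstable subspace.

Suppose that (b) fails. For a small $\eta>0$ and each $i=0,\dots,\dim\mathcal V$, the translate $\Psi_p(t+i\eta e_1)$ times some nonzero linear form lies in $\mathcal V$. These products are dependent, so

$$
\sum_i\lambda_i(t)\,\Psi_p(t+i\eta e_1)=0
$$

for linear forms $\lambda_i$ that are not all zero. On the axis $t=\tau e_1$, cancel $\tau$ and apply the fact about recurrences to obtain $\lambda_i(e_1)=0$ for all $i$. The $\lambda_i$ are then constant on each line parallel to $e_1$. The same fact shows that they vanish on each such line, a contradiction. ∎

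Let $\mathcal M$ be the set of finite positive measures on $\mathbb R^d$ that have zero mean and finite second moment, and that dominate a positive multiple of Lebesgue measure on each ball. For a distribution $\mu$ of robots, the horizontal component of (1) becomes

$$
\Lambda_\mu(p)=\int t\,\Psi_p(t)\,d\mu(t).
$$

An *arc* of $\mu$ is a $C^1$ curve $\gamma(\zeta)=(q(\zeta),\zeta)$ along which $\Lambda_\mu=0$ and $\partial_q\Lambda_\mu$ is Hurwitz. Its domain is a compact interval with $0$ in its interior.

**Lemma 8.** *For every $k\ge0$, some $\mu\in\mathcal M$ has an arc through points $\xi_0=\gamma(0),\xi_1,\dots,\xi_k$ such that $1,\Psi_{\xi_0},\dots,\Psi_{\xi_k}$ are free.*

*Proof.* Start with $k=0$. Let $f=\sigma(\cdot,0)$ and $K=\{f\ge c\}\subset\mathbb R^d$, with $c$ from Lemma 6. Consider the measure $dS/\|\nabla f\|$ on $\partial K$, where $dS$ is surface measure (counting measure if $d=1$). Let $q_0$ be its barycenter and $\mu_0$ its translate by $-q_0$. All readings equal $c$, so $\Lambda_{\mu_0}(q_0,0)=0$. By the divergence theorem,

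$$
\partial_q\Lambda_{\mu_0}(q_0,0)=\int_{\partial K}(z-q_0)\frac{\nabla f(z)^T}{\|\nabla f(z)\|}\,dS=-\operatorname{vol}(K)\,I .
$$

Add a small multiple of the standard normal distribution to $\mu_0$. The result lies in $\mathcal M$ and has an arc by the implicit function theorem. Lemma 7(a) gives freeness.

Assume the statement for $k$. Let $\mathcal V$ be spanned by the products of the coordinates $t_l$ with $1$, with $\Psi_{\xi_0}$, and with the functions $\partial_i\sigma(\xi_0+(t,0))$. Keep $\xi_0'=\xi_0$. Apply Lemma 7(b) successively to move $\xi_1,\dots,\xi_k$ to nearby points $\xi_j'$ at the same heights, adding the products $t_l\Psi_{\xi_j'}$ to $\mathcal V$ after each step. Together with Lemma 7(a), this shows that

$$
1,\ \Psi_{\xi_0'},\dots,\Psi_{\xi_k'},\ w^T\nabla\sigma(\xi_0+(\cdot,0))\quad\text{are free for every }w\neq0. \tag{8}
$$

We now correct $\mu$ so that its arc passes through the new points. The $d(k+2)$ functions $t_l$ and $t_l\Psi_{\xi_j}$ are independent. Hence there are $d(k+2)$ continuous, compactly supported functions $\varphi_i$ whose integrals against them form an invertible matrix. The $\varphi_i$ do not depend on the $\xi_j'$. If the $\xi_j'$ are close enough to the $\xi_j$, the linear equations

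$$
\int t\,d\mu'=0,\qquad\Lambda_{\mu'}(\xi_j')=0\quad(0\le j\le k),\qquad\text{where } d\mu'=d\mu+\sum_ic_i\varphi_i\,dt,
$$

have a solution, and the $c_i$ tend to zero as $\xi_j'\to\xi_j$.

For sufficiently small moves, $\mu'\in\mathcal M$ and $\Lambda_{\mu'}$ is $C^1$-close to $\Lambda_\mu$. By compactness and the implicit function theorem, the zeros of $\Lambda_{\mu'}$ in a fixed tube around $\gamma$ form an arc $\tilde\gamma$ over the same interval. This arc contains all the $\xi_j'$.

As $\zeta\to0$, the quotient $(\Psi_{\tilde\gamma(\zeta)}-\Psi_{\xi_0})/\zeta$ converges pointwise to the last function in (8), with $w=\tilde\gamma'(0)\ne0$. So for small $\zeta\neq0$, adding the point $\tilde\gamma(\zeta)$ to $\xi_0',\dots,\xi_k'$ preserves freeness. ∎

**Proposition 3.** *For every non-Gaussian signal and every $k\ge1$, there is a probability measure $\nu$ on $\mathbb R^m$, with zero mean and finite second moment, such that $L_\nu(p)=\int\sigma(p+x)\,x\,d\nu(x)$ has at least $k$ sinks.*

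*Proof.* By Lemma 8, take $\mu\in\mathcal M$, normalized to mass one, with an arc through $2k$ points whose patterns are linearly independent together with $1$. For a continuous, compactly supported function $y$ on $\mathbb R^d$, put

$$
Y(p)=\int y\,\Psi_p\,d\mu .
$$

Since $\mu$ has full support, we can prescribe $\int y\,d\mu$ and the values of $Y$ at the $2k$ points. Choose $\int y\,d\mu=0$ and the values $+1,-1,\dots,+1,-1$ in order of increasing height.

We may assume that all zeros of $Y\circ\gamma$ are simple. To see this, let $y_0$ be a nonnegative bump near the origin minus a distant nonnegative bump, each with $\mu$-integral one. Since $\sigma$ decays, the corresponding function $Y_0$ is positive on the arc. Replace $y$ with $y-\eta y_0$, where $\eta$ is a small regular value of $(Y/Y_0)\circ\gamma$. The signs still alternate, so $Y\circ\gamma$ has at least $k$ zeros with negative derivative.

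Let $\nu_\epsilon$ be the image of $\mu$ under $t\mapsto(t,\epsilon y(t))$. It has zero mean, and

$$
\operatorname{diag}(I_d,\epsilon^{-1})\,L_{\nu_\epsilon}\longrightarrow(\Lambda_\mu,Y)\quad\text{in }C^1\text{ as }\epsilon\downarrow0 .
$$

At each of the $k$ zeros, the Jacobian of the limit has the Hurwitz block $H=\partial_q\Lambda_\mu$, with Schur complement

$$
S=\partial_\zeta Y-\partial_qY\,H^{-1}\partial_\zeta\Lambda_\mu=(Y\circ\gamma)'<0 .
$$

These zeros therefore persist for small $\epsilon>0$. At each persisting zero, $d$ eigenvalues of the Jacobian of $L_{\nu_\epsilon}$ tend to those of $H$, and the remaining one is real and tends to zero. The determinant is $\epsilon S\det H+o(\epsilon)$, so the remaining eigenvalue is $\epsilon S+o(\epsilon)<0$. ∎

## IV. Signals that suit every swarm of single integrators

We can now solve Problem 1.

**Theorem 1.** *Let $\sigma$ be a signal on $\mathbb R^m$, $m\ge2$, and fix $N\ge m+2$. For the dynamics (2), the following are equivalent.*

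1. *The signal is Gaussian.*
2. *Every non-degenerate deployment of $N$ robots has a globally asymptotically stable rest point.*
3. *No non-degenerate deployment of $N$ distinct robots has a linearly unstable rest point.*

*For $N=m+1$ the equivalence fails, since 2 and 3 hold for every signal $f(\|a-p_\sigma\|_Q^2)$ with $f$ strictly decreasing.*

*Proof.* Proposition 1 gives $1\Rightarrow2$. A globally asymptotically stable rest point is the only rest point, and it is not linearly unstable by Lyapunov's indirect method. This gives $2\Rightarrow3$.

Assume 3. Every $K_c$ is convex by Lemma 1, and there is no witness by Lemma 3. Then $F$ maps lines into lines by Lemma 4, and $\sigma$ is Gaussian by Lemma 5. The statement for $N=m+1$ follows from Proposition 2. ∎

The first-order part of $L(p)$ is $P(x)\nabla\sigma(p)$. The symmetric formations of [1] are designed to make $P(x)$ a multiple of the identity, so that this part is parallel to the gradient. That property alone puts no bound on the number of sinks.

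**Theorem 2.** *Let $\sigma$ be a non-Gaussian signal on $\mathbb R^m$, $m\ge2$, and let $k\ge1$. For all sufficiently large $N$, there is a non-degenerate deployment of $N$ distinct robots, with $P(x)$ a multiple of the identity, for which (2) has at least $k$ sinks.*

*Proof.* Take $\nu$ from Proposition 3. Choose deployments of $n$ distinct robots whose empirical measures converge weakly to $\nu$ with bounded second moments. For example, take independent samples, separate them slightly, and recenter them.

The fields $L/n$ and their Jacobians converge pointwise to those of $L_\nu$, because the integrands are continuous and grow at most linearly in $x$. The bounds on the derivatives of $\sigma$ make these sequences equi-Lipschitz, so the convergence is in $C^1$ on compact sets.

Let $e_j$ be orthonormal eigenvectors of $P(x)$, with eigenvalues $\lambda_j=O(n)$. Add $2m$ robots at $\pm R_je_j$, where $2R_j^2=\lambda-\lambda_j$. Here $\lambda\in(\max_j\lambda_j,\max_j\lambda_j+1)$ is chosen so that no two robots coincide. The centroid is unchanged, and now $P(x)=\lambda I$.

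Since $R_j=O(\sqrt n)$, the new robots change $L/n$ by $O(n^{-1/2})$ in $C^1$. Sinks persist under small $C^1$ perturbations, so all $k$ survive for large $N=n+2m$. ∎

For analytic signals, a limit on the size of the swarm does not remove the obstruction.

**Corollary 1.** *Let $\sigma$ be a real-analytic non-Gaussian signal on $\mathbb R^m$, $m\ge2$. For every $N\ge m+2$ and $\delta>0$, some non-degenerate deployment of $N$ robots with $D<\delta$ has a linearly unstable rest point.*

*Proof.* Suppose not, and choose $c<\sigma(p_\sigma)$ so that $U=\{\sigma>c\}$ has diameter less than $\delta$. By Lemma 1, $K_{c'}$ is convex for all $c'>c$. There is no witness inside $U$, because the $m+2$ points built from it in Lemma 3 would also lie in $U$.

Take a line that meets $U$. By analyticity, $s$ is constant on no interval, so its maximizer is unique. The proof of Lemma 4 gives (7) on the interval $\{s>c\}$, and analyticity extends (7) to the whole line. As before, $F$ maps this line into a line. Lemma 5 with $O=U\cap\Omega$ now gives a contradiction. ∎

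*Remark 1.* These results do not conflict with [1, Theorem 1], whose bound on $D$ depends on the shape. In Corollary 1 the shape depends on $\delta$. Our general constructions are nearly flat, apart from the $2m$ outlying robots in Theorem 2.

*Remark 2.* The assumption $m\ge2$ is needed. On the line, let $F=(\log\sigma)'$ be strictly decreasing. At any rest point of a non-degenerate deployment,

$$
J(p)=\sum_ix_i\,\sigma(p+x_i)\big(F(p+x_i)-F(p)\big)<0 .
$$

Thus there is at most one rest point, and it is a sink. This parallels [9].

*Remark 3.* The slope of the least-squares affine fit to the readings is $P(x)^{-1}L(p)$, which has the same zeros as $L$. Hence, for $m\ge2$, Gaussians are the only signals whose least-squares gradient vanishes at exactly one translate of every non-degenerate deployment.

## V. Numerical example

Let $m=2$, and let $\sigma$ be a radial signal equal to $\|a\|^{-2}$ for $\|a\|\ge1$. Consider the deployment

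$$
x_1=(10,-40),\quad x_2=(-10,-40),\quad x_3=(0,1),\quad x_4=(0,79).
$$

At $p_c=(0,z)$, symmetry makes $L$ vertical and $J$ diagonal, with $J_{11}=20\,\partial_1\sigma(10,z-40)<0$. When no robot is in the unit disc, the vertical component of $L$ and its derivative are

$$
\ell(z)=\frac1{(z+1)^2}+\frac{79}{(z+79)^2}-\frac{80}{100+(z-40)^2},
$$

$$
J_{22}=-\frac2{(z+1)^3}-\frac{158}{(z+79)^3}+\frac{160(z-40)}{(100+(z-40)^2)^2}.
$$

Direct evaluation gives the following rounded values.

| $z$ | $-17$ | $-16$ | $3$ | $4$ |
|---|---|---|---|---|
| $10^3\,\ell(z)$ | $0.57$ | $-0.37$ | $19.8$ | $-5.8$ |

On $[3,4]$, all three terms of $J_{22}$ are negative. On $[-17,-16]$, we have $J_{22}<2/15^3-158/63^3<0$. So there is a sink in each interval, and the swarm can stop on either side of the source, depending on where it starts. If the third robot is removed, the remaining triangle has a single globally attracting rest point by Proposition 2.

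## VI. Conclusions and future work

For the signals of Definition 2 in dimension at least two, the supremum of the number of sinks over all non-degenerate deployments is one for Gaussians and infinite otherwise. Formations of $m+2$ robots already distinguish the two cases. Good behavior of arbitrary formations on a Gaussian test field therefore does not carry over to other signals, for which a global guarantee must restrict the formation. Proposition 2 gives one such restriction that survives failures: on a radial signal, robots placed anywhere on a sphere bring its center to the source, as long as the survivors remain non-degenerate.

Two questions remain open. Our proof gives no bound on the number of robots needed for $k$ sinks. It would also be useful to know which signals are compatible with every centrally symmetric deployment.
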